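# Online Page Migration with and without Unrequested Nodes in Uniform Model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies deterministic online page migration with a page of unit size. We call an algorithm requester-bound if it places the page only on the initial node or on nodes that have already issued a request. The ring algorithm TriAct of Khorramian and Matsubayashi is of this kind, and we ask what the restriction costs on other networks. We show that the best strict competitive ratio (no additive constant) of requester-bound algorithms is exactly $2+\sqrt2\approx3.4142$, both over all networks and over trees. We then design an algorithm that uses unrequested nodes and is strictly 3.412-competitive on every network. Finally, for every $c<3.31$, we construct a network on which no deterministic algorithm is $c$-competitive, even with an additive constant. The previous bounds for general networks, dating from 2008, were $3.1639$ and $2+\sqrt2$.

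## 1 Introduction

In the page migration problem, one copy of a page of size $D$ is stored at a node of a network, called the server. Nodes request the page one at a time, and each request costs its distance from the server. After each request the page may be moved, at $D$ times the distance travelled. An online algorithm must choose its moves without knowing the later requests. We consider the uniform model, in which $D=1$.

Black and Sleator (1989) introduced the problem and showed that 3 is the optimal deterministic ratio on trees and on uniform networks. For general networks with $D=1$, Chrobak, Larmore, Reingold, and Westbrook (1997) proved a lower bound of $85/27\approx3.148$. Matsubayashi (2008) raised it to 3.1639 and gave a $(2+\sqrt2)$-competitive algorithm. To our knowledge, neither bound has been improved since. For rings, Khorramian and Matsubayashi (2016a) obtained the ratio 3.326 with an algorithm called TriAct, which either stays, moves to the current requester, or moves to the previous one. In particular, TriAct is *requester-bound*: apart from the initial node, it never stores the page at a node that has not asked for it.

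Our contribution is to determine what this restriction costs. In terms of strict competitiveness, two of the three actions of TriAct give the ratio $2+\sqrt2$ on every network (Theorem 1), and no deterministic requester-bound algorithm does better on all trees, however much it remembers (Theorem 3(a)). We then show that unrequested nodes do help. By sometimes waiting at an intermediate node, an algorithm can be strictly 3.412-competitive on every network (Theorem 2). The numerical gain is small, but it shows that $2+\sqrt2$ is not the ratio of the uniform model. We also limit the possible gain: no deterministic algorithm has a ratio below 3.31 on all networks (Theorem 3(b)). The interval for general networks thus shrinks from $[3.1639,\,2+\sqrt2]$ to $[3.31,\,3.412]$.

Among other related results, for large $D$ there are deterministic algorithms with ratios 4.086 (Bartal et al. 2001) and 4 (Bienkowski et al. 2019), and Matsubayashi (2015) proved a lower bound exceeding 3 by a constant independent of $D$. Bienkowski et al. also give a lower bound for fixed-phase algorithms on graphs that may change between phases. Their adversary first runs a deficit and then recovers it over many rounds, and ours follows this general plan. Randomized algorithms were studied by Westbrook (1994), and the uniform model in Euclidean space by Khorramian and Matsubayashi (2016b).

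Section 2 fixes the notation. The algorithms are in Section 3 and the lower bounds in Section 4. Section 5 concludes, and Appendix A checks the parameters of Section 4.

## 2 Preliminaries

A network is a finite connected graph with positive edge lengths and shortest-path distance $d$. Given an initial server $s_0$ and requests $r_1,\dots,r_n$, an algorithm that chooses servers $s_1,\dots,s_n$ pays $\sum_i\bigl(d(s_{i-1},r_i)+d(s_{i-1},s_i)\bigr)$. All online algorithms in this paper are deterministic. An online algorithm $A$ is $c$-competitive if $cost_A\le c\cdot cost_{OPT}+\alpha$ on every request sequence, where $OPT$ is an optimal offline algorithm and $\alpha$ does not depend on the sequence. It is *strictly* $c$-competitive if this holds with $\alpha=0$. We set $r_0=s_0$, so $A$ is requester-bound if always $s_i\in\{r_0,\dots,r_i\}$.

As in (Chrobak et al. 1997), we use the work function, given by $w_0(v)=d(s_0,v)$ and
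$$w_i(v)=\min_t\{w_{i-1}(t)+d(t,r_i)+d(t,v)\}.\tag{1}$$
Its minimum is at most the optimal cost of the first $i$ requests. For a node $s$, let
$$F_i(s)=\min_v\{2w_i(v)-d(v,s)-d(v,r_i)\}.\tag{2}$$
When (1) is substituted into (2), the triangle inequality shows that $v=t$ is a best choice. Hence, for $i\ge1$,
$$F_i(s)=\min_t\{2w_{i-1}(t)+d(t,r_i)-d(t,s)\}.\tag{3}$$
By (2), $2w_{i-1}(t)\ge F_{i-1}(s)+d(t,s)+d(t,r_{i-1})$. Using this in (3) at the nodes $s$, $r_{i-1}$, and $r_i$, we obtain, for every $s$,
$$F_i(s)\ge F_{i-1}(s)+d(r_{i-1},r_i),\tag{4}$$
$$F_i(r_{i-1})\ge F_{i-1}(s)+d(s,r_i),\tag{5}$$
$$F_i(r_i)\ge F_{i-1}(s)+d(s,r_{i-1}).\tag{6}$$

## 3 Design and Analysis of Algorithms

For a target ratio $\rho$, let
$$a=\frac\rho2,\qquad\gamma=a-1,\qquad u=\rho-1,\qquad p=\frac\gamma u,\qquad q=\frac au,\qquad\varepsilon=q-\gamma.$$
These constants satisfy $p+q=1$, $q-p=1/u$, $q\gamma=pa$, and $qa=1+p\gamma$. Define
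$$N_i(s)=\gamma\,d(s,r_i)-aF_i(s),\qquad \psi_i(s)=u\bigl(d(s,r_i)-d(r_{i-1},r_i)\bigr)-d(s,r_{i-1}).$$
The function $N_i$ is the potential of Khorramian and Matsubayashi (2016a), with the offline server eliminated by means of the work function.

Consider step $i$, and write
$$s=s_{i-1},\quad x=d(s,r_{i-1}),\quad y=d(s,r_i),\quad z=d(r_{i-1},r_i),\quad\psi=\psi_i(s)=u(y-z)-x.$$
Fix a number $\varphi\le F_{i-1}(s)$. For a destination $s'$ and a potential $P$, let
$$C(s',P)=y+d(s,s')+P_i(s')+a\varphi.$$
From (4)–(6) we get the following bounds, which correspond to the three basic estimates for TriAct:
$$C(s,N)\le a(y-z)=qx+q\psi,\tag{7}$$
$$C(r_{i-1},N)\le x-\gamma(y-z)=qx-p\psi,\tag{8}$$
$$C(r_i,N)\le2y-ax.\tag{9}$$

Let TwoAct be the algorithm that moves to $r_{i-1}$ if $y-z>(\sqrt2-1)x$ and stays otherwise. It attains the ratio of Matsubayashi (2008) while being requester-bound.

**Theorem 1.** *For $D=1$, TwoAct is strictly $(2+\sqrt2)$-competitive on every network.*

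**Proof.** Take $\rho=2+\sqrt2$ and $\varphi=F_{i-1}(s)$. Then $q=\gamma$, and TwoAct moves exactly when $\psi>0$. By (7) and (8), $C(s_i,N)\le\gamma x$, so step $i$ costs at most $N_{i-1}(s_{i-1})-N_i(s_i)$. We sum over $i$ and use $N_0(s_0)=0$ and $N_n(s_n)\ge-\rho\cdot cost_{OPT}$. ∎

For $\rho<2+\sqrt2$, this argument loses $\varepsilon x$ per step. To recover the loss, observe that a server that moves to $r_{i-1}$ may move on to $r_i$ one step later. If some node lies almost on shortest paths between all three of $s$, $r_{i-1}$, and $r_i$, it is cheaper to wait there and choose later. If there is no such node, we gain either from a larger offline cost or from a late move to an older requester.

Set $\rho=3.412$, $h=0.043$, and $\lambda=h(\frac12+p)/\gamma$. Then
$$\gamma=0.706,\quad p\approx0.292703,\quad q\approx0.707297,\quad\varepsilon\approx0.001297,\quad\lambda\approx0.048281.$$
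For $i\ge1$, we define two more potentials:
$$W_i(s)=(\gamma-3\varepsilon)\,d(s,r_i)-a\bigl(F_{i-1}(s)+d(r_{i-1},r_i)\bigr)-\lambda\psi_i(s),$$
$$\begin{aligned}K_i(s)={}&p\,d(s,r_{i-1})+q\,d(s,r_i)-paF_i(r_{i-1})\\&+\max_v\bigl\{d(v,s)+p\gamma\,d(v,r_{i-1})-qa\bigl(2w_{i-1}(v)+d(v,r_i)\bigr)\bigr\}.\end{aligned}$$
Informally, $W$ describes a server that has just stayed, and $K$ one that will next move to $r_{i-1}$ or $r_i$. Let $\Phi_0=N_0$ and $\Phi_i=\min\{N_i,W_i,K_i\}$. Our algorithm Midway is given in Figure 1.

```
serve r_i from s_{i-1}
compute w_i, F_i, and Φ_i at every node
s_i ← a node s' minimizing d(s_{i-1}, s') + Φ_i(s')
```

**Figure 1.** Step $i$ of Algorithm Midway

**Theorem 2.** *For $D=1$, Midway is strictly 3.412-competitive on every network.*

**Proof.** We first check that $\Phi_n\ge-\rho\cdot cost_{OPT}$. By (2), $F_n\le2\,cost_{OPT}$, which settles $N_n$. For $W_n$, we also use (4), $\psi_n(s)\le u\,d(s,r_n)$, and $\gamma-3\varepsilon-\lambda u>0$. For $K_n$, we also take a node $v$ with $w_{n-1}(v)+d(v,r_n)\le cost_{OPT}$ in the maximum.

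Since $\Phi_0(s_0)=0$, it remains to show that step $i$ costs at most $\Phi_{i-1}(s)-\Phi_i(s_i)$. By the choice of $s_i$, it is enough to find, for some $\varphi\le F_{i-1}(s)$, a convex combination of values $C(s',P)$ with $P\in\{N,W,K\}$ that is at most $\Phi_{i-1}(s)+a\varphi$. Besides (7)–(9), we have, directly from the definition of $W_i$,
$$C(s,W)\le qx+(q-\lambda)\psi-3\varepsilon y.\tag{10}$$
There are three cases, according to which potential attains $\Phi_{i-1}(s)$. Cases K and W occur only for $i\ge2$.

**Analysis for Case N:**

Let $\varphi=F_{i-1}(s)$, so the target is $\gamma x$. If $2y\le ux$, then (9) suffices. Otherwise, we give weight $p/(1-\lambda)$ to (10) and the rest to (8). The terms in $\psi$ cancel, and the result is at most
$$qx-3\varepsilon py\le qx-\tfrac32\gamma\varepsilon x\le(q-\varepsilon)x=\gamma x.$$

**Analysis for Case K:**

By (3), (1), and the triangle inequality, some node $v$ satisfies
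$$F_i(r_{i-1})\ge2w_{i-2}(v)+d(v,r_{i-1})+d(v,r_i).$$
This inequality and (4), applied at $r_{i-2}$, give
$$C(r_{i-2},N)-a\varphi\le y+d(s,r_{i-2})+\gamma\,d(r_{i-2},r_i)-a\bigl(F_{i-1}(r_{i-2})+z\bigr),$$
$$C(r_{i-1},N)-a\varphi\le y+x+\gamma z-a\bigl(2w_{i-2}(v)+d(v,r_{i-1})+d(v,r_i)\bigr).$$
We combine them with weights $p$ and $q$, so that $z$ cancels. We then use $y\le d(v,s)+d(v,r_i)$ and $d(r_{i-2},r_i)\le d(v,r_{i-2})+d(v,r_i)$. The coefficient of $d(v,r_i)$ becomes $1+p\gamma-qa=0$, and what remains is at most $K_{i-1}(s)$.

**Analysis for Case W:**

Let $z'=d(r_{i-2},r_{i-1})$ and $\varphi=F_{i-2}(s)+z'$, which is at most $F_{i-1}(s)$ by (4). The target is
$$(\gamma-3\varepsilon)x-\lambda\psi_{i-1}(s).\tag{11}$$
Put $\xi=y-d(r_{i-2},r_i)-x+z'$. We bound three further actions.

*Moving to $r_{i-2}$.* By (4) and (5), $F_i(r_{i-2})\ge F_{i-2}(s)+x+z$. Hence
$$\begin{aligned}C(r_{i-2},N)&\le y+d(s,r_{i-2})+\gamma\,d(r_{i-2},r_i)-a(x+z-z')\\&=qx+q\psi-\psi_{i-1}(s)-\gamma\xi.\end{aligned}\tag{12}$$

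*Staying, with potential $K$.* Let $v'$ attain the maximum in $K_i(s)$, and choose $v$ with $w_{i-1}(v')=w_{i-2}(v)+d(v,r_{i-1})+d(v,v')$. Write $S=d(v,s)$, $R=d(v,r_{i-1})$, and $T=d(v,r_i)$. The numbers
$$\sigma_1=d(v,r_{i-2})+R-z',\qquad\sigma_2=S+T-y,\qquad\sigma_3=R+T-z$$
are nonnegative. Let $\sigma$ be their sum.

The function $d(\cdot,s)+p\gamma\,d(\cdot,r_{i-1})-qa\,d(\cdot,r_i)$ is $2qa$-Lipschitz, and $2w_{i-2}(v)\ge F_{i-2}(s)+S+d(v,r_{i-2})$. So the maximum in $K_i(s)$ is at most
$$\begin{aligned}S+p\gamma R-qa\bigl(2w_{i-2}(v)+2R+T\bigr)&\le S+p\gamma R-qa(\varphi+S+R+T+\sigma_1)\\&=-qa(\varphi+\sigma_1)-p\gamma(y+\sigma_2)-(z+\sigma_3).\end{aligned}$$
We have $F_i(r_{i-1})\ge\varphi+y$ by (5), and $qa>1>p\gamma>1/5$. It follows that
$$C(s,K)\le y-z+px+\varepsilon y-\frac\sigma5=qx+(q-p)\psi+\varepsilon y-\frac\sigma5.\tag{13}$$

*Moving to the node $v$ just chosen.* In the maximum defining $K_i(v)$, we bound $d(\cdot,v)$ by $d(\cdot,r_{i-1})+R$. By (3), this gives $K_i(v)\le(1+p)R+qT-aF_i(r_{i-1})$. Therefore
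$$\begin{aligned}C(v,K)&\le-\gamma y+S+(1+p)R+qT\\&=-\gamma y+(\tfrac12+p)(S+R)+(\tfrac12-p)(y+\sigma_2)+\tfrac12(z+\sigma_3).\end{aligned}$$
The triangle inequality $d(v,r_{i-2})+T\ge d(r_{i-2},r_i)$ is equivalent to $S+R\le x+\xi+\sigma_1+\sigma_2$. Thus
$$\begin{aligned}C(v,K)&\le(\tfrac12+p)(x+\xi)-\tfrac12(y-z)+\varepsilon y+\sigma\\&=2px-\tfrac12(q-p)\psi+(\tfrac12+p)\xi+\varepsilon y+\sigma.\end{aligned}\tag{14}$$

*Combination.* Let
$$\omega=\frac{p-\lambda-h(\frac92-3p)}{1-\lambda}\approx0.0932.$$
We give the weights $h$, $5h$, $\lambda$, $\omega$, and $1-6h-\lambda-\omega\approx0.6005$ to (14), (13), (12), (10), and (8), respectively. Then $\sigma$ cancels, and $\xi$ cancels by the definition of $\lambda$. The coefficient of $\psi$ is $h(\frac92-3p)+\lambda+\omega(1-\lambda)-p=0$. We are left with
$$\bigl(q-h(q-2p)\bigr)x+3\varepsilon(2h-\omega)y-\lambda\psi_{i-1}(s).$$
Since $\omega>2h$ and $h(q-2p)>0.0052>4\varepsilon$, this is at most (11). ∎

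## 4 Tightness and Lower Bounds

This section shows that Theorem 1 is tight for requester-bound algorithms, and bounds what any other algorithm can achieve. One adversary, with two settings of its parameters, proves both statements. We reuse some letters of Section 3 with new meanings.

**Theorem 3.** *Let $D=1$.*

*(a) For every $c<2+\sqrt2$, there is a finite tree on which no deterministic requester-bound algorithm is strictly $c$-competitive.*

*(b) For every $c<3.31$, there is a finite network on which no deterministic online algorithm is $c$-competitive.*

The adversary grows a tree. Each request is the tip of a new leg, attached at a point of the previous leg, and the offline cost is at most the total length of the tree. For (b), the network contains many copies of the tree that meet only at the tips, and the adversary always abandons a copy that the online server has entered.

**Parameters and potential:**

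The parameters depend on a number $k\in[\frac32,c^*-1]$, which the adversary decreases slowly.

| Setting | $c^*$ | $\theta$ | $\nu$ |
|---|---|---|---|
| (a) | $2+\sqrt2$ | $1/\sqrt2$ | $(k-1)/(k+1)$ |
| (b) | $3.31$ | $2/3$ | $2/3-0.54/k$ |

Let $m=(k-1)/\nu$ and $\chi=1+\nu-1/k$. Appendix A verifies the following properties.

- **(P1)** $0<\nu\le\theta\le1$, $k\le m\le k+1$, and $\frac12\le\chi\le1$. Moreover, $\chi k\le1$ at $k=\frac32$.
- **(P2)** $\theta(c^*-1-k)\le k(1-\chi)$.
- **(P3)** $\theta(2+\chi k-k)\ge k-1$.
- **(P4)** In setting (b), $\theta\le3\nu$ and $2\nu+\frac{k+1}{2k}(\theta-\nu)+\chi\frac{k+1}2(\theta+\nu)\ge k\theta+k-1$.

Let $Z$ be a finite tree, regarded as a continuous metric space with distances $|xy|$ and paths $[x,y]$. Let $Q\subseteq Z$ be finite and nonempty, and let $f:Q\to[0,\infty)$. In the application, $Q$ is the set of requested points and $f(q)$ is the distance from the online server to $q$. Define
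$$H(x)=\min_{q\in Q}|qx|,\qquad S(x)=\min_{q\in Q}\{f(q)+|qx|\},$$
$$U(t)=\min_{x\in Z}\{S(x)+mH(x)+k|xt|\},\qquad V(t)=S(t)+\chi U(t).$$
The functions $H$ and $S$ are 1-Lipschitz, and $V$ is 4-Lipschitz. Taking $x\in Q$ shows that $U\le kS$.

Now attach a leg $[t,r]$ of length $\kappa>0$ at $t\in Z$. Call the resulting tree $Z'$, and let $Q'=Q\cup\{r\}$. Given $f':Q'\to[0,\infty)$, define $S'$, $U'$, and $V'$ from $(Z',Q',f')$ with the same $k$. In the next lemma, $M$ stands for the migration cost.

**Lemma 1.** *Suppose that $\kappa\ge\theta U(t)/k$, that $M\ge0$, and that one of the following holds.*

- *(O) $M+f'(q)\ge f(q)$ for all $q\in Q$, and $f'(r)\ge\min_{q\in Q}\{f'(q)+|qr|\}$.*
- *(I) For some $p\in Z'$, we have $M\ge\min_{q\in Q}\{f(q)+|qp|\}$ and $f'(q)\ge|pq|$ for all $q\in Q'$. In setting (a), we also require $p=r$.*

*Then some $t'\in[t,r]$ satisfies $M+V'(t')\ge U(t)+k\kappa$.*

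**Proof.** Scale so that $\kappa=\theta$. Then $U:=U(t)\le k$. Let $B=f'(r)$, and let $S_0$ and $U_0$ be the values of $S(t)$ and $U(t)$ for $(Z,Q,f'|_Q)$. We shall find $E,\mu,\zeta\ge0$ with $E+\mu/\nu\le1$, $\zeta\le\theta$, and $E\zeta=0$, such that
$$\begin{gathered}M\ge U+\zeta-kE-m\mu,\qquad S_0\ge E+\zeta+2\mu,\qquad B\ge E+\theta-\zeta,\\ B+mH(t)\ge kE+m\mu+\theta-\zeta,\qquad U_0\ge kE+\zeta+(k+1)\mu.\end{gathered}\tag{15}$$

**Analysis for Case O:**

Take $E=\min\{U,U_0\}/k$ and $\mu=\zeta=0$. Then (15) follows from $M+U_0\ge U$, $B\ge S_0+\theta$, $U_0\le kS_0$, and $U_0\le S_0+mH(t)$.

**Analysis for Case I:**

Let $p_0$ be the point of $Z$ nearest to $p$. Put $\zeta=|pp_0|$ and $e=|p_0t|$, so that $e\zeta=0$. Let $h$ be the minimum of $H$ on $[p_0,t]$, and let $G=\max\{0,U-S(p_0)\}\le k$. Since $S$ is 1-Lipschitz,
$$G\le|p_0x|+mH(x)+k|xt|\qquad\text{for all }x\in Z.\tag{16}$$
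In particular, $G\le ke+mh$ and $G\le e+mH(t)$. From $S(p_0)\ge S(t)-e\ge U/k-e$, we also get $G\le k-1+e$.

Take $E=\min\{e,G/k\}$ and $\mu=(G-kE)/m$. Then $\mu\le h$ and $E\le1$. If $\mu>0$, then $E=e$ and $(k-1)E+m\mu=G-e\le k-1$. So $E+\mu/\nu\le1$ in either case.

The first four inequalities of (15) follow from $G=kE+m\mu\le e+mH(t)$ and
$$M\ge S(p_0)+\zeta,\qquad S_0\ge\zeta+\min_{q\in Q}\{|p_0q|+|qt|\}=\zeta+e+2h,\qquad B\ge|pr|=e+\theta-\zeta.$$
For the last one, fix $q\in Q$ and $x\in Z$. Let $x'$ be the point of $[p_0,t]$ nearest to $x$, let $\ell=|xx'|$, and let $j$ be the distance from $q$ to $[p_0,x]$. Then $j+\ell\ge h$ and $H(x)\ge H(x')-\ell$. By (16) at $x'$ and $0\le k+1-m\le1$,
$$|p_0q|+|qx|+mH(x)+k|xt|\ge G+2j+(k+1-m)\ell\ge G+(k+1-m)\mu.$$
The right side equals $kE+(k+1)\mu$, and $f'(q)\ge\zeta+|p_0q|$. This proves (15).

**Choice of $t'$:**

Let $t'\in[t,r]$ and $\tau=|tt'|$. Then $S'(t')=\min\{S_0+\tau,\;B+\theta-\tau\}$. The value $U'(t')$ is the minimum of
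$$f'(q)+|qx|+m|q'x|+k|xt'|$$
over $q,q'\in Q'$ and $x\in Z'$. None of the weights $1,m,k$ exceeds the sum of the other two, so we may take $x$ to be the median of $q,q',t'$. Distinguishing which of $q$ and $q'$ equal $r$, we find
$$U'(t')\ge\min\bigl\{U_0+k\tau,\;\,B+k(\theta-\tau),\;\,S_0+\tau+m(\theta-\tau),\;\,B+\theta-\tau+m(H(t)+\tau)\bigr\}.$$
By (15), these four terms are at least
$$\begin{aligned}T_1&=kE+\zeta+(k+1)\mu+k\tau,&T_2&=E-\zeta+\theta+k(\theta-\tau),\\T_3&=E+\zeta+2\mu+\tau+m(\theta-\tau),&T_4&=kE-\zeta+m\mu+2\theta+(m-1)\tau.\end{aligned}$$
Thus $M+V'(t')-U\ge\Theta$, where
$$\Theta=\zeta-kE-m\mu+\min\{E+\zeta+2\mu+\tau,\;E-\zeta+2\theta-\tau\}+\chi\min_jT_j.$$

The function $\Theta$ is jointly concave in $(E,\mu,\zeta,\tau)$, so its maximum over $\tau\in[0,\theta]$ is concave in $(E,\mu,\zeta)$. Our point $(E,\mu,\zeta)$ is a convex combination of the points treated below. In setting (a), it is either of the first kind or has $E=0$ and $\zeta=\theta$, so the third kind is not needed. It therefore suffices to reach $\Theta\ge k\theta$ at these points. When $\zeta=0$ we may ignore $T_4$, because then $T_4-T_1=2\theta-(k+1-m)(\tau+\mu)\ge0$.

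*The points $(E,0,0)$ with $0\le E\le1$.* Choose $\tau$ with $\theta-\tau=\nu(E+\tau)$. It lies in $[0,\theta]$ because $\nu\le\theta$. Put $y=E+\tau=(E+\theta)/(1+\nu)$. Then $T_1=T_3=ky\le T_2$. Since $1+\chi k=k(1+\nu)$,
$$\Theta=(1+\chi k)y-kE=k\theta.$$

*The points $(0,0,\theta)$ and $(0,\nu,\theta)$.* Choose $\tau=0$. Then
$$\Theta=2\theta-m\mu+\chi\min\{k\theta,\;\theta+m\mu\}.$$
For $\mu=0$, this is $(2+\chi)\theta\ge\frac52\theta\ge k\theta$. For $\mu=\nu$, it is $2\theta-(k-1)+\chi k\theta$, which is at least $k\theta$ by (P3).

*The point $(0,\nu,0)$, in setting (b).* Choose $\tau=\frac{k+1}{2k}(\theta-\nu)$. Since $\tau\le\theta-\nu$, the first minimum in $\Theta$ equals $2\nu+\tau$. We have $T_1=T_2=\frac{k+1}2(\theta+\nu)$. Also $T_3-T_2=2\nu-(k+1-m)(\theta-\tau)\ge0$, because $\theta-\tau\le\frac12(\theta+\nu)\le2\nu$. Now $\Theta\ge k\theta$ is the second inequality of (P4). ∎

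**Proof of Theorem 3.** We may assume $c\ge1$. Let $\eta=c^*-c>0$. By continuity, we can choose
$$c^*-1=k_1>k_2>\dots>k_n=\tfrac32$$
so that each of $\chi$, $\chi m$, and $\chi k$ changes by a factor of at most $1+\eta/4$ between consecutive values of $k$. Fix an integer $\Lambda\ge5n/\eta$. We first construct a network $X$ on which the adversary forces
$$cost_A\ge c\cdot cost_{OPT}+1.\tag{17}$$

**Construction of the network:**

A *play* is a sequence of $n+1$ steps $(t_i,\kappa_i,b_i)$ that builds trees $Z_0=\{r_0\}\subset Z_1\subset\cdots$. Step $i$ attaches a leg $[t_i,r_i]$ made of $\kappa_i\in\{1,\dots,5^n\Lambda\}$ unit edges. Here $t_1=r_0$, each later $t_i$ is a node of the previous leg, and $b_i\in\{0,1\}$ is only a label. Let $Q_i=\{r_0,\dots,r_i\}$, and let $|Z_i|$ be the total length of $Z_i$.

Take a separate copy of the final tree for every play. Whenever two plays share their first $j\ge0$ steps, we identify their subtrees $Z_j$ in setting (a), and only their nodes $r_0,\dots,r_j$ in setting (b). The result is $X$, with initial server $r_0$. In setting (a), $X$ is a tree.

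Suppose that $i-1$ steps are fixed and $r_0,\dots,r_{i-1}$ have been requested. Let the online server be at $s$, and let $f(q)=d(s,q)$ for $q\in Q_{i-1}$. We claim that, for any $t_i$ and $\kappa_i$, the label $b_i$ can be chosen so that the following hold.

1. In every play extending these $i$ steps, the node $t_i$ is at distance at least $S(t_i)$ from $s$, and $r_i$ is at distance at least $S(t_i)+\kappa_i$.
2. If the server moves to $s'$ after the request $r_i$, then $M=d(s,s')$ and $f'=d(s',\cdot)$ satisfy (O) or (I).

In setting (a), we have $s\in Q_{i-1}$ and $S(x)=|sx|$, which gives property 1. Condition (O) holds if $s'\in Q_{i-1}$, and (I) holds if $s'=r_i$.

In setting (b), define the *region* of the $i$ steps to be the set of all nodes, other than $Q_{i-1}$, in the copies of the plays extending them. Every path into the region from outside passes through $Q_{i-1}$. The two values of $b_i$ give disjoint regions, so we choose one that does not contain $s$.

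Next, define a map $\pi:X\to Z_i$. If a play shares exactly $j\le i$ initial steps with ours, send each node of its copy to the nearest point of $Z_j$. This respects the identifications, fixes $Q_i$, and maps each edge to an edge or a point. Hence $\pi$ does not increase distances. Every node $v$ in the region or in $Q_{i-1}$ therefore satisfies
$$d(s,v)\ge\min_{q\in Q_{i-1}}\{f(q)+|q\,\pi(v)|\}.$$
This gives property 1. It also gives (I), with $p=\pi(s')$, if $s'$ lies in the region. If $s'$ does not, every path from $s'$ to $r_i$ meets $Q_{i-1}$, and (O) holds. The claim is proved.

**Strategy of the adversary:**

The adversary first requests $r_0$. If the server then moves, (17) already holds, so assume that it stays. After round $i$, let $S_i$ and $V_i$ be the values of $S$ and $V$ at $t_{i+1}$, computed for $Z_i$, $Q_i$, the current server, and $k=k_i$. Define the debt
$$\Delta_i=1+c|Z_i|-(\text{cost of }A\text{ so far}).$$
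Initially $\Delta_0=1$ and $S_0=0$. The adversary stops as soon as $\Delta_i\le2S_i$.

In round $i$, it uses $k=k_i$ and computes $U=U(t_i)$ for $Z_{i-1}$, $Q_{i-1}$, and the current server. It sets $\kappa_1=\Lambda$, and $\kappa_i=\lfloor\theta U/k\rfloor+1$ for $i\ge2$. These lengths are available in $X$: since the adversary has not stopped,
$$\kappa_i\le S_{i-1}+1<\tfrac12\Delta_{i-1}+1\le4|Z_{i-1}|\qquad(i\ge2),$$
and so $|Z_i|\le5^{i-1}\Lambda$. The adversary chooses $b_i$ as above, requests $r_i$, and observes the move. It then takes as $t_{i+1}$ a node of the new leg nearest to the point $t'$ of Lemma 1.

By property 1, Lemma 1, and the Lipschitz bound for $V$,
$$\Delta_i-V_i\le\Delta_{i-1}-S_{i-1}-U+(c^*-1-k-\eta)\kappa_i+4.$$
For $i=1$, the right side is $5-\eta\Lambda$. For $i\ge2$, (P2) and $0\le c^*-1-k\le1$ give $(c^*-1-k)\kappa_i\le(1-\chi)U+1$. We also have $\kappa_i\ge\theta U/k\ge\chi U/4$. By the choice of the numbers $k_i$, it follows that
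$$\Delta_i-V_i\le\Delta_{i-1}-S_{i-1}-(1+\eta/4)\chi U+5\le\Delta_{i-1}-V_{i-1}+5.$$
If round $n$ is reached, then $\Delta_n\le V_n+5n-\eta\Lambda\le V_n$. At $k=\frac32$, (P1) gives $V_n\le(1+\chi k)S_n\le2S_n$. So the adversary stops after some round $i\le n$.

It now extends the steps to a play in which $t_{i+1}$ is at distance at least $S_i$ from the server, using property 1, and requests that node twice. By the triangle inequality, the two services and the move between them cost at least $2S_i\ge\Delta_i$. Hence $cost_A\ge c|Z_i|+1$.

An offline server can stay in the copy belonging to this play. Before each request $r_j$ with $1\le j\le i$, it moves from $t_j$ to $t_{j+1}$; the initial request at $r_0$ makes the first move possible. The move and the service together cost $\kappa_j$, and the last two requests are free. Thus $cost_{OPT}\le|Z_i|$. This proves (17), and with it part (a).

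**Removal of the additive constant in (b):**

Let $\Gamma$ be the diameter of $X$, and fix an integer $J\ge c\Gamma+1$. Attach two copies of $X$, by their roots $r_0$, to a start node. Attach two further copies to every node of these, and continue to depth $J$. The final network is the complete graph on all these nodes, with edge lengths $\min\{d,\Gamma\}$, where $d$ is the distance in the glued graph.

Each copy of $X$ keeps its own distances. Its nearest-point map in the glued graph does not increase the truncated distances, since its image has diameter $\Gamma$. Of the two copies attached at any node, at least one has the online server mapped to its root. In that copy, the image of the server is an online algorithm for $X$ that starts at the root and pays no more than the real server. So the adversary can force (17) there.

The adversary does this $J$ times, each time at the node where the offline server ended, and then returns the offline server to the start node at cost at most $\Gamma$. Each such cycle increases the online cost minus $c$ times the offline cost by at least $J-c\Gamma\ge1$. The cycle can be repeated indefinitely, so no additive constant suffices. ∎

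By scaling the edge lengths, part (a) also holds with any additive constant that is fixed before the tree is chosen. We make no claim in (a) for additive constants that depend on the network.

## 5 Concluding Remarks

For unit page size, the best strict competitive ratio of deterministic requester-bound algorithms is $2+\sqrt2$, and it is attained by remembering one request. Without the restriction, the deterministic ratio for general networks lies between 3.31 and 3.412. We have not determined its exact value, and neither constant is fully optimized. Our lower bound is slightly below the 3.326 of TriAct, so it does not by itself separate rings from general networks. It would also be interesting to find the ratio of requester-bound algorithms for $D\ge2$.

## Appendix A

We verify (P1)–(P4) for $\frac32\le k\le c^*-1$. In both settings, $0<\nu\le\theta\le1$ is immediate, and
$$k(1-\chi)=1-k\nu,\qquad2+\chi k-k=1+k\nu.$$
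The function $\chi$ increases with $k$. At $k=\frac32$ it equals $8/15$ in (a) and $0.64$ in (b), and both values lie in $[\frac12,\frac23]$. The bound $\chi\le1$ follows from (P2).

**Setting (a).** Here $m=k+1$. Property (P2) follows from
$$1-k\nu=(1+\sqrt2-k)\,\frac{k-1+\sqrt2}{k+1},$$
since the fraction is at least $1/\sqrt2$ for $k\ge1$. Property (P3) reads $k^2+1\ge\sqrt2\,(k^2-1)$, which is equivalent to $k\le1+\sqrt2$.

**Setting (b).** Here $k\nu=\frac23k-0.54$. The inequality $m\ge k$ is equivalent to $k\ge1.38$. The inequality $m\le k+1$ is equivalent to $k^2-3.38k+1.62\le0$, which holds at both ends of $[1.5,2.31]$ and hence throughout. Property (P2) holds with equality, and (P3) is equivalent to $k\le2.352$.

For (P4), we have $\nu>0.3$, so $\theta\le3\nu$. In the second inequality, nine times the left side minus nine times the right side is
$$g(k)=-5k+17.71-\frac{16.8378}{k}+\frac{6.1722}{k^2},$$
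where the decimals are exact. We have $g''(k)=(37.0332-33.6756k)/k^4<0$ on the interval, $g(1.5)=1.728$, and $g(2.31)>0.027$. Hence $g>0$ on $[1.5,2.31]$.
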